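\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}

\newcommand{\In}{\mathrm{In}}
\newcommand{\Out}{\mathrm{Out}}
\newcommand{\CY}{\mathcal Y}
\newcommand{\CP}{\mathcal P}
\newcommand{\diag}{\mathrm{diag}}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{lemm}{Lemma}
\theoremstyle{remark}
\newtheorem{rema}{Remark}

\title{Solving the additive eigenvalue problem for closed irreducible road networks with priority junctions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  This note gives all the real additive eigenvalues of a non monotone
  minplus traffic dynamics, on every closed road network with strict
  priorities and an irreducible turning matrix. The number of junctions,
  their degrees and their capacities are arbitrary. This extends a theorem
  of Farhi on two roads with one junction, and completes it in that case.
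  The positive eigenvalues below the capacity of the network are indexed by
  the sets of circuits of non priority roads. We deduce that a non negative
  eigenvalue exists at every density, and we characterize the networks which
  never have two positive eigenvalues. We also prove that, when the roads
  are stretched by a large common factor and vehicles can follow the non
  priority circuits, at most one congested branch of the spectrum carries
  stable eigenvectors with a positive flow below capacity.
\end{abstract}

%--------------------------
\section{Introduction}
%--------------------------

We study the additive eigenvalue problem of a microscopic traffic model
with priority junctions, built from Petri nets and minplus
algebra~\cite{BCOQ92,FGQ09}. Farhi~\cite{Far09} treated a non priority
circular road of size $n$ and a priority circular road of size $m$ sharing
one junction, where half of the vehicles turn. With $r=n/(n+m-1)$ and
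$\rho=1/(n+m-1)$, he proved that at each density $d$ there is an
eigenvalue $\lambda$ such that
\begin{equation}\label{F}
  0=\max\Big\{\min\Big\{d-(1+\rho)\lambda,\;\tfrac14-\lambda,\;
     r-d-(2r-1+\rho)\lambda\Big\},\;-\lambda\Big\},
\end{equation}
and that the positive eigenvalue is unique if $n\geq m$ and $0<d<r$.
Farhi, Goursat and Quadrat~\cite{FGQ11} simulated two junctions and a
regular city. They found diagrams of the same shape, and pointed out the
role of a circuit of non priority roads. Allamigeon, Capetillo and
Gaubert~\cite{ACG24} proved a general existence theorem for stationary
regimes with priorities, under spectral assumptions which fail on many of
the networks considered here (Remark~\ref{remACG}). For other traffic
models, multivalued diagrams and unstable congested states were found
in~\cite{DGG11,JGG13,Jin13}.

We determine every real eigenvalue on every closed network with strict
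priorities and an irreducible turning matrix (Theorem~\ref{main}). As a
consequence, formula~\eqref{F} has an analogue on each of these networks
(Corollary~\ref{exist}). It gives the largest eigenvalue of the regular
city, but it does not give the whole spectrum, even with one junction. We
replace the condition $n\geq m$ by a necessary and sufficient condition
for uniqueness (Theorem~\ref{uniq}), and we give two criteria for the
instability of congested eigenvectors (Theorem~\ref{stab}).

We write everything in the usual algebra, with row vectors. A
\emph{network} is a finite strongly connected directed graph $G=(V,E)$,
with $E\neq\emptyset$, where loops and parallel arcs are allowed. Its
vertices are called \emph{sites}. The sets of arcs entering and leaving a
site $v$ are $\In(v)$ and $\Out(v)$. A \emph{cell} of a road is a site with
one entering and one leaving arc. The data are:
\begin{itemize}
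  \item a capacity $c_v>0$ for each site;
  \item a strict total order on each $\In(v)$, where $g\succ e$ means that
    $g$ has priority over~$e$;
  \item an irreducible stochastic matrix $P$ indexed by $E$. The turning
    proportion $P_{ge}$ is zero unless $g$ enters the site that $e$ leaves.
\end{itemize}
Let $x_e^k$ be the amount of vehicles which have passed through the arc $e$
up to time $k$. For $v\in V$ and $e\in\In(v)$, the dynamics is
\begin{equation}\tag{DS}
  x_e^{k+1}=\min\Big\{a_e+(x^kP)_e,\;\;
   \bar a_v+\sum_{f\in\Out(v)}x_f^k-\sum_{g\succ e}x_g^{k+1}
   -\sum_{g\prec e}x_g^k\Big\}.
\end{equation}
It is computed at each site by decreasing priority. Here $a_e$ is the
amount initially waiting to take the arc $e$, with the constraints
\begin{equation}\label{cont}
  a_e\geq 0,\qquad \bar a_v:=c_v-\sum_{f\in\Out(v)}a_f\geq 0 .
\end{equation}
We fix a positive vector $\pi$ with $\pi P=\pi$, and we take
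$\pi=(1,\ldots,1)$ when $P$ is doubly stochastic. We put
$$\pi_v=\sum_{e\in\In(v)}\pi_e=\sum_{e\in\Out(v)}\pi_e,\qquad
  L=\sum_{e\in E}\pi_e=\sum_{v\in V}\pi_v .$$
For $S\subset V$ we write $c(S)=\sum_{v\in S}c_v$ and
$\pi(S)=\sum_{v\in S}\pi_v$. The mass of vehicles and the density are
\begin{equation}
  M=\sum_{e\in E}a_e\in[0,c(V)],\qquad d=M/c(V).
\end{equation}

The system of~\cite{Far09} has unit capacities, $n+m-2$ cells and one
junction. Its two roads are the circuits formed by the arcs $1,\ldots,n$
and $n+1,\ldots,n+m$. The arc $n+m$ has priority over the arc $n$, and the
four turning proportions at the junction are $1/2$. Our only change is to
index the initial amounts by the arc they are about to take.

%-----------------------------------------------------
\section{Reducing the additive eigenvalue problem}
%-----------------------------------------------------

The dynamics commutes with the translations by multiples of $\pi$, so it is
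additively homogeneous of degree $1$ in the variables $x_e/\pi_e$. Its
eigenvalue problem asks for $\lambda\in\mathbb R$ and $x\in\mathbb R^E$
such that, for $v\in V$ and $e\in\In(v)$,
\begin{equation}\tag{EV}
  \lambda\pi_e+x_e=\min\Big\{a_e+(xP)_e,\;
   \bar a_v+\!\!\sum_{f\in\Out(v)}\!\!x_f-\sum_{g\succ e}(\lambda\pi_g+x_g)
   -\sum_{g\prec e}x_g\Big\}.
\end{equation}
Eigenvectors are always counted modulo $\mathbb R\pi$.

As is usual for Petri nets, we pass from the counters $x$ to the
\emph{marking} $w=a+xP-x$. For every site,
$$\sum_{f\in\Out(v)}w_f=c_v-\bar a_v+\sum_{g\in\In(v)}x_g-\sum_{f\in\Out(v)}x_f.$$
Subtracting $x_e^k$ from (DS), we see that the flow
$\varphi^k=x^{k+1}-x^k$ and the marking satisfy
\begin{equation}\label{mark}
  \varphi_e^k=\min\Big\{w_e^k,\;c_v-\!\!\sum_{f\in\Out(v)}\!\!w_f^k
     -\sum_{g\succ e}\varphi_g^k\Big\},\qquad
  w^{k+1}=w^k+\varphi^kP-\varphi^k.
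\end{equation}

\begin{theo}\label{red}
  For $y\in\mathbb R^E$ and $e\in\In(v)$, put
  $$Y_v=\sum_{f\in\Out(v)}y_f,\qquad
    \theta_e=c_v-\lambda\Big(\pi_v+\sum_{g\succeq e}\pi_g\Big).$$
  The map $x\mapsto y=w-\lambda\pi$ is a bijection from the eigenvectors
  associated to $\lambda$ onto the solutions of
  \begin{equation}\tag{SS}
    \min\{y_e,\;\theta_e-Y_v\}=0\quad(v\in V,\ e\in\In(v)),\qquad
    \sum_{e\in E}y_e=M-\lambda L .
  \end{equation}
  In particular, the eigenvalues depend on $a$ only through $M$.
\end{theo}

\begin{proof}
The system (EV) says that $\varphi=\lambda\pi$ satisfies the first equation
of~\eqref{mark}. After substituting $w=y+\lambda\pi$, this is the first
equation of (SS). Since $P$ is stochastic and irreducible, the map
$x\mapsto xP-x$ has kernel $\mathbb R\pi$, and its image is the set of
vectors with zero sum. So $x\mapsto y$ is a bijection from
$\mathbb R^E/\mathbb R\pi$ onto the vectors with sum $M-\lambda L$.
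\end{proof}

Let $\lambda\neq0$. We denote by $e(v)$ the arc of $\In(v)$ with the
\emph{lowest} priority if $\lambda>0$, and with the \emph{highest} priority
if $\lambda<0$. Let $\sigma(v)$ be the site that $e(v)$ leaves, and put
\begin{equation}\label{sv}
  s_v=s_v(\lambda)=\theta_{e(v)}=
  \begin{cases}
    c_v-2\lambda\pi_v&\text{if }\lambda>0,\\
    c_v-\lambda(\pi_v+\pi_{e(v)})&\text{if }\lambda<0.
  \end{cases}
\end{equation}
For $S\subset V$ we write $s_S=\sum_{v\in S}s_v$.

\begin{coro}\label{redS}
  If $\lambda\neq0$, then $y$ solves (SS) if and only if it vanishes
  outside the arcs $e(v)$ and the numbers $u_v=y_{e(v)}$ solve
  \begin{equation}\tag{S}
    \min\{u_v,\;s_v-U_v\}=0\quad(v\in V),\qquad
    \sum_{v\in V}u_v=M-\lambda L,
  \end{equation}
  where $U_v=\sum_{v':\,\sigma(v')=v}u_{v'}$.
\end{coro}

\begin{proof}
We have $\theta_e>s_v$ for every $e\in\In(v)$ other than $e(v)$. The
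equation of (SS) at $e(v)$ implies $Y_v\leq s_v$. Given this inequality,
the equation at any other $e\in\In(v)$ is equivalent to $y_e=0$. When all
these entries vanish, $Y_v=U_v$.
\end{proof}

%-------------------------------------
\section{Solving the system (S)}
%-------------------------------------

All circuits are elementary. A \emph{yield circuit} is a circuit of $G$ in
which each arc has the lowest priority at the site it enters. A
\emph{priority circuit} is defined in the same way with the highest
priority. These are the periodic orbits of $\sigma$, for $\lambda>0$ and
for $\lambda<0$ respectively. So two circuits of the same kind are
disjoint, and we identify them with their sets of sites. We use the
following notation:
\begin{itemize}
  \item[] $\CY$ and $\CP$ are the families of unions of yield circuits and
    of priority circuits, the empty union included;
  \item[] $\lambda^*=\min_v c_v/(2\pi_v)$ is the capacity of the network;
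  \item[] $B$ is the set of \emph{bottlenecks}, the sites where this
    minimum is attained;
  \item[] $R$ is the set of sites from which $B$ can be reached by a path
    of arcs of lowest priority, so that $B\subset R$;
  \item[] $\gamma$ is the least total capacity of the sites of a circuit
    of $G$.
\end{itemize}

\begin{theo}\label{main}
  Let $0\leq M\leq c(V)$. A real number $\lambda$ is an eigenvalue if and
  only if one of the following conditions holds:
  \begin{enumerate}
    \item[(i)] $0<\lambda<\lambda^*$, and for some $S\in\CY$,
      \begin{equation}\label{branch}
        M=M_S(\lambda):=c(S)+\big(L-2\pi(S)\big)\lambda\,;
      \end{equation}
    \item[(ii)] $\lambda=\lambda^*$, and for some $S\in\CY$ disjoint from $R$,
      $$M_S(\lambda^*)\leq M\leq M_S(\lambda^*)+s_R(\lambda^*)\,;$$
    \item[(iii)] $\lambda=0$, and either $M=0$ or $M\geq\gamma$;
    \item[(iv)] $\lambda<0$, and $M=\lambda L+s_S(\lambda)$ for some
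      $S\in\CP$.
  \end{enumerate}
  In cases (i) and (iv), the eigenvectors are in bijection with the sets
  $S$ satisfying the condition. The eigenvector of $S$ has marking
  $w_e=\lambda\pi_e+s_v(\lambda)$ if $e$ is the arc by which a circuit of
  $S$ leaves $v$, and $w_e=\lambda\pi_e$ on all the other arcs.
\end{theo}

\begin{rema}
  For $\lambda>0$ we have $M_S(\lambda)=\lambda L+s_S(\lambda)$. In the
  plane $(M,\lambda)$, each $S\in\CY$ gives a segment from $(c(S),0)$ to
  the level $\lambda^*$, which we call the \emph{branch} of $S$. On this
  branch the circuits of $S$ are congested and the traffic is free
  elsewhere. In the language of~\cite{FGQ11}, the branch of $\emptyset$ is
  the free phase, (ii) is the saturation phase, the branches with
  $2\pi(S)>L$ are recession phases, and (iii) is the freeze phase.
  Negative eigenvalues have no traffic meaning.
\end{rema}

\begin{lemm}\label{key}
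  Let $\sigma:V\to V$ be any map, and let $s_v\geq0$ for all $v$. Put
  $B_0=\{v:s_v=0\}$ and $R_0=\bigcup_{i\geq0}\sigma^i(B_0)$. For each
  solution $u$ of
  \begin{equation}\label{comp}
    \min\{u_v,\;s_v-U_v\}=0\qquad(v\in V),
  \end{equation}
  there is a union $S$ of periodic orbits of $\sigma$, disjoint from
  $R_0$, such that
  \begin{equation}\label{form}
    u_v=s_{\sigma(v)}\ \text{ if }v\in S,\qquad
    u_v=0\ \text{ if }v\notin S\text{ and }\sigma(v)\notin R_0 .
  \end{equation}
  For every such union $S$, the sums $\sum_vu_v$ of the solutions
  of~\eqref{comp} and~\eqref{form} fill exactly the interval
  $[s_S,\,s_S+s_{R_0}]$.
\end{lemm}

\begin{proof}
Let $u$ solve~\eqref{comp}, and put $S=\{v\notin R_0:U_v>0\}$. We first
observe that
\begin{equation}\label{obs}
  u_v>0\ \text{ and }\ \sigma(v)\notin R_0\quad\Longrightarrow\quad v\in S .
\end{equation}
Indeed $v\notin R_0$ because $\sigma(R_0)\subset R_0$, and then
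$U_v=s_v>0$.

Each element of $S$ is of the form $\sigma(v)$ with $u_v>0$. So
\eqref{obs} gives $S\subset\sigma(S)$. As $S$ is finite, $\sigma$ permutes
$S$, which is therefore a union of periodic orbits. Let $v\in S$.
By~\eqref{obs}, $u_v$ is the only term of $U_{\sigma(v)}$ which can be non
zero. Hence $u_v=U_{\sigma(v)}>0$, and \eqref{comp} gives $U_v=s_v$. This
holds at every site of $S$, so $u_v=s_{\sigma(v)}$. The second part
of~\eqref{form} is~\eqref{obs}.

For any solution of~\eqref{comp} and~\eqref{form}, we have
$$\sum_vu_v=\sum_vU_v=s_S+\sum_{v\in R_0}U_v\in[s_S,\,s_S+s_{R_0}].$$

Conversely, fix $S$ and $t\in[0,s_{R_0}]$. List the sites of
$R_0\setminus B_0$ as $v_1,v_2,\ldots$, ordered by the least $j$ such that
the site belongs to $\sigma^j(B_0)$. Then $v_i=\sigma(v_i')$ for some
$v_i'\in B_0\cup\{v_1,\ldots,v_{i-1}\}$, and the $v_i'$ are distinct. Put
$$u_{v_i'}=\min\big\{s_{v_i},\;\max\{0,\;t-s_{v_1}-\cdots-s_{v_{i-1}}\}\big\}.$$
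Put $u_v=s_{\sigma(v)}$ on $S$, and $u_v=0$ elsewhere. Then
$0\leq U_v\leq s_v$ everywhere, with $U_v=s_v$ on $S\cup B_0$. If
$u_{v_i'}>0$, then $U_{v_j}=s_{v_j}$ for all $j<i$, so
$U_{v_i'}=s_{v_i'}$. Thus \eqref{comp} and~\eqref{form} hold, and
$\sum_vu_v=s_S+t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
We use Theorem~\ref{red} and, when $\lambda\neq0$, Corollary~\ref{redS}.
\begin{itemize}
  \item If $\lambda>\lambda^*$, then some $s_v$ is negative. Since (S)
    requires $0\leq U_v\leq s_v$, it has no solution.
  \item If $0<\lambda<\lambda^*$ or $\lambda<0$, then all the $s_v$ are
    positive, and Lemma~\ref{key} applies with $R_0=\emptyset$. The
    solutions of~\eqref{comp} are given by~\eqref{form}, one for each
    $S\in\CY$, respectively $S\in\CP$. They are distinct and have sum
    $s_S$. This gives (i), (iv) and the eigenvectors.
  \item If $\lambda=\lambda^*$, then Lemma~\ref{key} applies with $B_0=B$
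    and $R_0=R$. This gives (ii).
  \item If $\lambda=0$, call a site full when $Y_v=c_v$. The system (SS)
    says that $y\geq0$ has sum $M$, that $Y_v\leq c_v$, and that each arc
    with $y_e>0$ enters a full site. For $M=0$ we take $y=0$.

    If $M>0$, a solution has a full site. From any full site, an arc with
    $y_e>0$ leads to a full site. So there is a circuit of full sites, and
    $M\geq\gamma$.

    Conversely let $\gamma\leq M\leq c(V)$. Choose a circuit of capacity
    $\gamma$, and put $y_e=c_v$ on its arc leaving $v$. List the other
    sites by increasing distance to this circuit, and choose for each one
    an arc leading to a closer site. Distribute $M-\gamma$ on these arcs,
    making each site full before starting the next. This solves (SS).
    \qedhere
\end{itemize}
\end{proof}

The set $R$ is non empty and invariant under $\sigma$ (taken for
$\lambda>0$), so it contains a yield circuit. The next statement therefore
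applies to every network.

\begin{coro}\label{exist}
  Let $S\in\CY$ with $\emptyset\neq S\subset R$. For every
  $M\in[0,c(V)]$, the equation
  \begin{equation}\label{FG}
    0=\max\Big\{\min\big\{M-L\lambda,\;\lambda^*-\lambda,\;
       c(S)-M-(2\pi(S)-L)\lambda\big\},\;-\lambda\Big\}
  \end{equation}
  has a solution. All its solutions are non negative eigenvalues, and they
  are positive if $0<M<c(S)$. If $S=R$ is the union of all the yield
  circuits, then the largest solution is the largest eigenvalue.
\end{coro}

\begin{proof}
Let $\Phi(\lambda)$ be the right hand side. It is continuous, positive for
$\lambda<0$, non negative at $0$, and negative for $\lambda>\lambda^*$. So
it has zeros, all in $[0,\lambda^*]$. A zero in $(0,\lambda^*)$ satisfies
(i), for $\emptyset$ or for $S$. If $\Phi(\lambda^*)=0$, then (ii) holds
for $\emptyset$, because $s_S(\lambda^*)\leq s_R(\lambda^*)$. If
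$\Phi(0)=0$, then $M=0$ or $M\geq c(S)\geq\gamma$, and (iii) holds.

Under the last assumption, (i) and (ii) show that a positive eigenvalue
satisfies $\lambda\leq\lambda^*$ and $L\lambda\leq M\leq M_S(\lambda)$.
Hence $\Phi(\lambda)\geq0$, and $\Phi$ has a zero in $[\lambda,\lambda^*]$.
\end{proof}

\begin{coro}\label{two}
  For the two roads of~\cite{Far09}, with $M=(n+m-1)d$, the eigenvalues
  are exactly:
  \begin{itemize}
    \item the positive solutions of~\eqref{F};
    \item the number $0$, if $M=0$ or $M\geq\min\{n,m\}$;
    \item the negative solutions of $M=m+(n-m-1)\lambda$.
  \end{itemize}
\end{coro}

\begin{proof}
Here $L=n+m$, $\lambda^*=1/4$ and $\gamma=\min\{n,m\}$. The junction is
the only bottleneck. The non priority road is the only yield circuit $C$,
and $R=C$, $c(C)=n$, $\pi(C)=n+1$. Thus (i) and (ii) describe the positive
solutions of~\eqref{FG}, which is equivalent to~\eqref{F}. The only
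priority circuit $C'$ has $s_{C'}(\lambda)=m-(2m+1)\lambda$ for
$\lambda<0$. The empty set is excluded in (iv) because $M\geq0$.
\end{proof}

In particular the list of eigenvalues in \cite[Remark~2]{Far09} is not
exhaustive. It omits the negative eigenvalues, and it omits $0$ when
$m\leq M<n$, where the priority road can be blocked.

A \emph{crossing} is a site with two entering arcs, two leaving arcs, and
turning proportions $1/2$. The \emph{regular city} is a grid of
$2p_1\times2p_2$ crossings on a torus, with one way streets of alternating
directions, priority to the right and unit capacities. Each road between
two consecutive crossings has $n\geq2$ arcs.

\begin{coro}\label{city}
  Consider a network with unit capacities, made of cells and of $K\geq1$
  crossings, each crossing lying on a yield circuit. Let $Kn$ be the
  number of arcs of the yield circuits and $Km$ the number of other arcs.
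  Then every solution of~\eqref{F} is an eigenvalue, and the largest
  solution is the largest eigenvalue.

  This applies to the regular city, with $m=n$. With $q=p_1p_2$, its
  eigenvalues in $(0,1/4)$ are the solutions in this interval of
  $$(2n-1)d=2n\lambda+\frac jq\big(n-2(n+1)\lambda\big),\qquad j=0,\ldots,q,$$
  and a solution of index $j$ has exactly $\binom qj$ eigenvectors.
\end{coro}

\begin{proof}
We have $\pi_e=1$, $L=K(n+m)$, $c(V)=K(n+m-1)$ and $\lambda^*=1/4$. The
bottlenecks are the crossings. Every circuit contains a crossing, so $R$
is the union of all the yield circuits. Moreover $c(R)=Kn$ and
$\pi(R)=K(n+1)$. So \eqref{FG} with $S=R$ is equivalent to~\eqref{F}, and
Corollary~\ref{exist} applies.

In the city, $q$ blocks are circled counterclockwise by the streets, and
each crossing is a corner of exactly one of them. A driver going round
such a block meets the cross traffic on the right at each corner. So these
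blocks are the yield circuits. Each has $c(C)=4n$ and $\pi(C)=4(n+1)$, and
$K=4q$. We divide~\eqref{branch} by $4q$, for a union of $j$ blocks. The
index $j$ is determined by $(d,\lambda)$, because $n-2(n+1)\lambda>0$.
\end{proof}

The largest eigenvalue of the city is thus independent of the number of
streets, and has the shape observed in~\cite{FGQ11}. As $q\to\infty$, the
branches become dense in the region $0<\lambda<1/4$,
$2n\lambda\leq(2n-1)d\leq n-2\lambda$. The next result indicates that the
choice of a set $S$ cannot be removed from Theorem~\ref{main}.

\begin{coro}\label{count}
  Let $q$ be the number of yield circuits. If $c(S)=M$ and $2\pi(S)=L$ for
  some $S\in\CY$, then all of $(0,\lambda^*)$ consists of eigenvalues.
  Otherwise there are at most $2^q$ positive eigenvalues, and this bound is
  attained for every $q\geq1$. For rational data written in binary,
  deciding whether a positive eigenvalue exists is NP-complete.
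\end{coro}

\begin{proof}
The first assertion follows from (i). Otherwise each $S$ gives at most one
eigenvalue in $(0,\lambda^*)$. The set $S=\emptyset$ requires
$M<\lambda^*L$, whereas (ii) requires $M\geq\lambda^*L$. This proves the
bound.

To attain it, take a directed ring made of sites $1,\ldots,q$ of
capacities $2^i$ and of some cells of capacity $1$. Turn each site $i$
into a crossing by adding a loop of lowest priority. The loops are the
yield circuits, and $\lambda^*=1/2$. With enough cells, we can choose
$2^{q+1}<M<L/2$. Since $2|S|\leq c(S)<M$, all the numbers
$(M-c(S))/(L-4|S|)$ belong to $(0,1/2)$. As the $c(S)$ are distinct, these
numbers are distinct for all but finitely many $M$.

The decision problem is in NP, since $\pi$ is obtained from a linear
system and $S$ is a certificate. We reduce the subset sum problem, with
positive integers $b_1,\ldots,b_p$ and a positive integer target $t$. Put
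$b_i=t+1$ for $p<i\leq2p$. Take a ring of crossings $0,\ldots,2p$, each
with a loop of lowest priority, and set
$$c_0=1,\qquad c_i=(p+2)b_i\quad(i\geq1),\qquad M=(p+2)t+\tfrac12 .$$
Then $\lambda^*=1/4$ and $R=B=\{0\}$. The positive eigenvalues are the
$\lambda\in(0,1/4]$ such that $M-c(S)=(4p+2-4|S|)\lambda$ for some set $S$
of sites. This equation implies
$(p+2)\,|t-\sum_{i\in S\setminus\{0\}}b_i|\leq p+1$. So
$S\setminus\{0\}$ has sum $t$, and is contained in $\{1,\ldots,p\}$.
Conversely, a subset $S$ of $\{1,\ldots,p\}$ with sum $t$ gives the
eigenvalue $1/(8p+4-8|S|)\in(0,1/4]$.
\end{proof}

\begin{theo}\label{uniq}
  A network has at most one positive eigenvalue for every $M\in[0,c(V)]$
  if and only if the two following conditions hold:
  \begin{enumerate}
    \item[(U1)] $R$ contains exactly one yield circuit $C$, and we have
      $2\pi(C)>L$ and $R\setminus C\subset B$;
    \item[(U2)] for all $S,S'\in\CY$ disjoint from $C$, either
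      $|c(S)-c(S')|\geq c(C)$, or $c(S)=c(S')$ and $\pi(S)=\pi(S')$.
  \end{enumerate}
  In this case, a positive eigenvalue exists if and only if
  $c(S)<M<c(S)+c(C)$ for some $S\in\CY$ disjoint from $C$, and it is equal to
  $$\Lambda_S(M)=\min\Big\{\frac{M-c(S)}{L-2\pi(S)},\;\lambda^*,\;
     \frac{c(S)+c(C)-M}{2\pi(S)+2\pi(C)-L}\Big\}.$$
  For the two roads of~\cite{Far09}, the conditions reduce to $n\geq m-1$.
\end{theo}

\begin{proof}
All the masses occurring in (i) and (ii) belong to $[0,c(V)]$, because
they lie between $\lambda L$ and $\lambda L+s_V(\lambda)=c(V)-\lambda L$.
\begin{itemize}
  \item We show that uniqueness implies (U1). By (i) and (ii) with
    $S=\emptyset$, the number $\min\{M/L,\lambda^*\}$ is an eigenvalue for
    $0<M\leq M^*$, where $M^*=\lambda^*L+s_R(\lambda^*)$. Let $C\subset R$
    be a yield circuit, and let $0<\lambda<\lambda^*$. At the mass
    $M=M_C(\lambda)$, the number $\lambda$ is an eigenvalue, and
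    $\lambda<\min\{M/L,\lambda^*\}$. So uniqueness forces
    $$M_C(\lambda)>M^*=M_C(\lambda^*)+s_{R\setminus C}(\lambda^*)
      \qquad(0<\lambda<\lambda^*).$$
    Hence $M_C$ is decreasing, that is $2\pi(C)>L$. Letting
    $\lambda\to\lambda^*$, we get $s_{R\setminus C}(\lambda^*)=0$, that is
    $R\setminus C\subset B$. Two disjoint circuits cannot both satisfy
    $2\pi(C)>L$, so $C$ is unique.
  \item Assume (U1). The elements of $\CY$ are the sets $S$ and $S\cup C$,
    with $S\in\CY$ disjoint from $C$, or equivalently from $R$. They
    satisfy $2\pi(S)<L<2\pi(S\cup C)$. The interval of (ii) is
    $[M_S(\lambda^*),M_{S\cup C}(\lambda^*)]$. Together with the branches
    of $S$ and $S\cup C$, it forms the graph of $\Lambda_S$ over
    $(c(S),c(S)+c(C))$. So uniqueness means that any two of these
    functions agree on the intersection of their intervals.

    The intervals have the same length, and each function is positive on
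    its interval and tends to $0$ at both ends. If two intervals meet
    without being equal, the functions differ near an end of one interval
    which lies in the other. If the intervals are equal, the initial
    slopes show that the functions agree if and only if $\pi(S)=\pi(S')$.
    So uniqueness is equivalent to (U2).
\end{itemize}
For the two roads, $R=C$, (U2) is trivial, and (U1) reads $2(n+1)>n+m$.
\end{proof}

%-------------------------------------
\section{Testing the stability of the solutions}
%-------------------------------------

In this section $0<\lambda<\lambda^*$. The marking $w$ of an eigenvector
is a fixed point of~\eqref{mark}, and it satisfies the
constraints~\eqref{cont} strictly. We call the eigenvector \emph{stable}
if $w$ is Lyapunov stable among the markings of mass $M$.

For $S\in\CY$, let $J=\{e(v):v\in S\}$ be the set of arcs of its circuits.
Let $\Pi_{gf}=1$ if $f\in J$ and $g$ enters the site that $f$ leaves, and
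$\Pi_{gf}=0$ otherwise. We put
$$A(z)=zP+(z^{-1}-z)\Pi .$$

\begin{lemm}\label{mode}
  The dynamics~\eqref{mark} is affine near the marking of the eigenvector
  of $S$. If $\xi A(z)=\xi$ for some complex $\xi\neq0$ and some $z$ with
  $0<|z|<1$, then this eigenvector is unstable.
\end{lemm}

\begin{proof}
At the eigenvector, the two terms of the minimum in~\eqref{mark} exceed
$\lambda\pi_e$ by $y_e$ and $\theta_e-Y_v$, where $e\in\In(v)$. If
$e\in J$, then $y_e>0=\theta_e-Y_v$. If $e\notin J$, then
$y_e=0<\theta_e-Y_v$. Indeed $Y_v=0<s_v\leq\theta_e$ when $v\notin S$, and
$Y_v=s_v<\theta_e$ when $v\in S$. By continuity, the same terms attain the
minima at all nearby markings, so the dynamics is affine there.

Its linear part sends a perturbation $\xi$ of the counters to the vector
$\xi'$ defined by
\begin{equation}\label{lin}
  \xi'_e=(\xi P)_e\quad(e\notin J),\qquad
  \sum_{g\in\In(v)}\xi'_g=\sum_{f\in\Out(v)}\xi_f\quad(v\in S).
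\end{equation}
We check that $\xi'=\xi/z$ is equivalent to $\xi A(z)=\xi$. Outside $J$,
both equations read $\xi_e=z(\xi P)_e$. Assume that these hold. Let
$v\in S$, let $f$ be the arc of $J$ leaving $v$, and put
$X=\sum_{g\in\In(v)}\xi_g=(\xi\Pi)_f$. The second equation of~\eqref{lin}
becomes $X/z=\xi_f+z(X-(\xi P)_f)$, which is $\xi_f=(\xi A(z))_f$.

Since $\pi'=\pi$ and $z\neq1$, the given $\xi$ is not a multiple of $\pi$.
So the perturbation $\xi P-\xi$ of the marking is non zero, has zero sum,
and is multiplied by $1/z$ at each step. The linear part of~\eqref{mark}
at constant mass thus has an eigenvalue of modulus greater than $1$.
\end{proof}

The next lemma uses a count of zeros which is classical in queueing theory
(see~\cite{GHT96}). We prove the version that we need.

\begin{lemm}\label{zeros}
  Let $\nu_e$, $e\in E$, be non zero integers, and let
  $J=\{e:\nu_e<0\}$. Assume that the graph of the principal submatrix $P_J$
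  is a disjoint union of at least two circuits, covering $J$. Put
  $Q(\zeta)=P\,\diag(\zeta^{\nu_e})$. Then $\det(I-Q(\zeta))$ is not
  identically zero, and it has a zero with $0<|\zeta|<1$.
\end{lemm}

\begin{proof}
Let $D=-\sum_{e\in J}\nu_e$. Let $h\geq1$ be the greatest common divisor
of the sums of $\nu$ along the circuits of the graph of $P$. By
assumption, $D\geq2h$. For $0\leq t\leq1$, the function
$F_t(\zeta)=\zeta^D\det(I-tQ(\zeta))$ is a polynomial, and
$F_1(0)=\det(-P_J)\neq0$. This is seen by multiplying each column $e\in J$
by $\zeta^{-\nu_e}$.

For $t<1$ and $|\zeta|=1$, we have $\|tQ(\zeta)\|_\infty<1$, so
$F_t(\zeta)\neq0$. Hence $F_t$, like $F_0$, has $D$ zeros in the open unit
disk. Suppose that $F_1$ has none there. Then, as $t\uparrow1$, these $D$
zeros approach the zeros of $F_1$ on the unit circle. We show that at most
$h$ of them can do so, which is a contradiction.

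Let $|\zeta|=1$, and let $Q(\zeta)\psi=\psi$ for a column $\psi\neq0$. If
$|\psi_g|$ is maximal, equality in the triangle inequality gives
$\psi_g=\zeta^{\nu_f}\psi_f$ whenever $P_{gf}>0$. By irreducibility this
holds for every $g$. Going round the circuits, we get $\zeta^h=1$.
Moreover $\det(I-tQ(\zeta))$ depends only on $\zeta^h$, since its
expansion consists of products along circuits. It is therefore enough to
show that at most one zero of $F_t$ in the open disk tends to $1$, counted
with multiplicity.

Near $\zeta=1$, the matrix $Q(\zeta)$ has a simple analytic eigenvalue
$\mu(\zeta)$ with $\mu(1)=1$, which is real for real $\zeta$. Its other
eigenvalues stay away from $1$. So the zeros in question are solutions of
$\mu(\zeta)=1/t$. If $\mu'(1)=\sum_e\pi_e\nu_e/L$ is not zero, there is
only one solution near $1$.

If $\mu'(1)=0$, there is a real column $\chi$ with $(I-P)\chi=P\nu$, where
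$\nu$ is viewed as a column. Put $\kappa_{gf}=\nu_f+\chi_f-\chi_g$, so
that $\sum_fP_{gf}\kappa_{gf}=0$. The matrix $Q(\exp\beta)$ is similar to
the matrix with entries $P_{gf}\exp(\beta\kappa_{gf})$. The row sums of
the latter are $1+\frac{\beta^2}2\sum_fP_{gf}\kappa_{gf}^2+O(\beta^3)$.
Averaging them against its normalized left Perron vector $\pi/L+O(\beta)$
gives
$$\mu(\exp\beta)=1+\frac{\beta^2}{2L}\sum_{g,f}\pi_gP_{gf}\kappa_{gf}^2+O(\beta^3).$$
The double sum is positive, because $\kappa$ has a negative sum along a
circuit of $P_J$. So $\mu''(1)>0$. The equation $\mu(\zeta)=1/t$ then has
exactly two solutions near $1$, and one of them is real and greater
than~$1$.
\end{proof}

Given positive integers $\ell_e$, let $G_N$ be the network obtained from
$G$ by replacing each arc $e$ by a road of $N\ell_e$ arcs. The new cells
have arbitrary positive capacities. The priorities and the turning
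proportions at the old sites are kept. The yield circuits of $G_N$
correspond to those of $G$.

\begin{theo}\label{stab}
  Consider the eigenvectors with $0<\lambda<\lambda^*$.
  \begin{enumerate}
    \item[(a)] The eigenvector of $S=\emptyset$ is stable.
    \item[(b)] If $S\neq\emptyset$ and $2\pi(S)<L$, the eigenvector of $S$
      is unstable.
    \item[(c)] Fix $G$ and the $\ell_e$. Assume that $P_{gf}>0$ whenever
      $f$ follows $g$ on a yield circuit. For all sufficiently large $N$,
      every eigenvector of $G_N$ whose set $S$ contains at least two
      circuits is unstable, and at most one branch of $G_N$ with
      $S\neq\emptyset$ carries stable eigenvectors.
  \end{enumerate}
\end{theo}

\begin{proof}~
\begin{itemize}
  \item[(a)] Here $J=\emptyset$, so near the fixed point
    $\varphi^k=w^k$ and $w^{k+1}=w^kP$. This map does not increase
    $\ell^1$ distances.
  \item[(b)] For $0<z\leq1$, the matrix $A(z)$ is non negative and
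    irreducible. Let $\alpha(z)$ be its Perron root, and let $\mathbf 1$
    be the column of ones. We have $\alpha(1)=1$ and
    $$\alpha'(1)=\pi(P-2\Pi)\mathbf 1/L=(L-2\pi(S))/L>0 .$$
    So $\alpha(z)<1$ for $z$ slightly less than $1$. The graph of $\Pi$
    contains a circuit, so $\alpha(z)\geq z^{-1}-z$, which exceeds $1$ for
    small $z$. Hence $\alpha(z)=1$ for some $z\in(0,1)$, and
    Lemma~\ref{mode} applies.
  \item[(c)] Let $S$ contain at least two circuits, and let $P$, $J$,
    $\Pi$ and $A$ refer to $G$. Put $\nu_f=-\ell_f$ on $J$ and
    $\nu_f=\ell_f$ elsewhere. We write the equation of Lemma~\ref{mode}
    for $G_N$ in terms of the values $\eta_f$ of $\xi$ on the final arcs
    of the roads. On the initial arc of the road $f$, the value of $\xi$
    is $(\eta A(z))_f$. At each cell it is multiplied by $z$ if
    $f\notin J$, and by $1/z$ if $f\in J$. So the equation is equivalent to
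    $$\eta=\eta\,H(z)\,\diag(z^{N\nu_f}),$$
    where $H(z)$ has the columns of $P$ outside $J$, and those of
    $z^2P+(1-z^2)\Pi$ in $J$.

    Put $z=\exp(-\beta/N)$. Since $H(1)=P$, the determinant of this system
    converges as $N\to\infty$, locally uniformly in $\beta\in\mathbb C$,
    to $\det(I-Q(\exp(-\beta)))$. By Lemma~\ref{zeros}, this limit is not
    identically zero and has a zero with $\operatorname{Re}\beta>0$. By
    Hurwitz's theorem, for large $N$ the determinant also has such a zero.
    It gives $0<|z|<1$, and Lemma~\ref{mode} applies. The threshold on $N$
    does not depend on $\lambda$, and there are finitely many sets $S$.

    With (b), it follows that a non empty set carrying a stable
    eigenvector is a single circuit $C$ with $2\pi(C)\geq L$ in $G_N$. Two
    such circuits would contain all the sites of $G_N$. This is impossible
    for $N\geq2$: by strong connectivity some road belongs to neither
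    circuit, and it contains a cell. \qedhere
\end{itemize}
\end{proof}

For example, each yield circuit of a regular city with $q\geq2$ satisfies
$2\pi(C)=8(n+1)<8qn=L$. So, for a fixed such grid and $n$ large enough, the
free branch is the only one which carries stable eigenvectors with
$0<\lambda<1/4$.

\begin{rema}\label{remACG}
  Assumption~A(i) of~\cite{ACG24} requires that no active linear piece of
  the dynamics has a non zero solution $z^{-k}\xi$ with $z\in(0,1)$. The
  proof of (b) shows that (DS) violates it as soon as a yield circuit has
  $2\pi(C)<L$. Corollary~\ref{exist} holds for these networks too.
\end{rema}

%------------------------
\section{Conclusion}
%------------------------

On a closed network with strict priorities and an irreducible turning
matrix, the additive spectrum is an explicit finite union of segments in
the plane $(M,\lambda)$. It is determined by the capacities, the invariant
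flow $\pi$, the circuits of the graph and the priorities. Farhi's formula
extends to all these networks and describes a part of the spectrum, while
each set of non priority circuits contributes its own branch. For long
roads, under the assumptions of Theorem~\ref{stab}(c), only the free branch
and at most one congested branch can carry stable eigenvectors with
$0<\lambda<\lambda^*$. We have not decided the stability of that congested
branch, nor of the eigenvectors with $\lambda=0$ or $\lambda=\lambda^*$,
and we make no claim on the growth rate of arbitrary trajectories.

\end{document}
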